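\documentclass[10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled]{algorithm2e}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\V}{\mathcal V}
\newcommand{\E}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Ent}{Ent}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1}}

\begin{document}
\title{Maximum Persistency by Pruning in Nearly Linear Time\\ for General Graphical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study partial optimality for MAP-inference in graphical models, that is, the elimination of labels that occur in no optimal labeling. The known algorithms that eliminate as many labels as the local polytope criterion permits solve one or many large linear programs exactly. We give a deterministic pruning algorithm that solves none. For a model of size $N$ and any order, and a given test labeling, it takes $O(N\eps^{-2}\log^3(N/\eps))$ operations. Its output satisfies the criterion exactly and contains every set of labels that satisfies it with relative margin $\eps$. The exact maximum follows in nearly linear time when no label is borderline, and in subquadratic time for every model and most values of a scalar weight. Without a margin the problem is as hard as general linear inequalities. We also find a test labeling in nearly linear time. On planar graphs of bounded degree, a linear time algorithm matches all node-wise improving mappings with a fixed margin, whether or not the relaxation certifies them.
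\end{abstract}

\section{Introduction}
A most probable configuration of a Markov random field minimizes a sum of local potentials. Computing one, the MAP-inference problem, is a basic task in computer vision, structural biology and machine learning, and it is NP-hard. One can nevertheless often prove that certain labels occur in no minimizer. Such statements are known as partial optimality or persistency. They shrink the problem left to an exact solver, so their value depends on how cheaply they can be obtained.

Swoboda, Shekhovtsov, Kappes, Schn\"orr and Savchynskyy showed that a pruning algorithm finds the largest partial labeling that their criterion can certify \cite[Theorems 2 and 4]{pruning}. That algorithm solves the local polytope relaxation anew in each round, and the bound on the number of rounds is the number of nodes. We show that, up to an arbitrarily small margin, the entire pruning process can be carried out in nearly linear time. This holds for a larger class of mappings and for models of any order.

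\subsection{Related Work}

\para{(i) Local and flow based methods.}
Dead-end elimination \cite{dee}, roof duality \cite{roof}, MQPBO \cite{mqpbo} and Kovtun's method \cite{kovtun} use local tests or maximum flows. They are fast, but for general multi-label models they need not exhaust the local polytope criterion.

\para{(ii) Maximum persistency methods.}
The guarantee of \cite{pruning} concerns \emph{all-to-one} mappings, which replace all labels of selected nodes by those of a test labeling. Shekhovtsov \cite{maxpers,higher} treats \emph{subset-to-one} mappings, which replace an arbitrary set of labels, by one linear program (LP) with additional variables. He also proves that the maximum over all node-wise mappings is NP-hard to find. Shekhovtsov, Swoboda and Savchynskyy \cite[Theorem 4.6]{iterative} reach the subset-to-one maximum by pruning, with up to one LP per label. These are the strongest earlier results known to us, and all of them require exact LP solutions. The variants in \cite{pruning,iterative} with approximate solvers are practical, but have no maximality guarantee.

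\para{Recovery from the relaxation.}
Lee, Pacchiano and Jordan \cite{lpj} bound the time in which smoothed message passing recovers the solution of a tight relaxation. Lang, Sontag and Vijayaraghavan \cite{block} show that the relaxed solution of a Potts model is correct on stable blocks. We assume neither tightness nor a particular form of the potentials.

\para{Multiplicative updates.}
Our certificates form a mixed packing and covering system. A fixed system of this kind can be solved approximately in nearly linear time \cite{young}, but doing so in every pruning round gives a quadratic bound. We use the multiplicative update of Winnow \cite{winnow}, the step size rule of Garg and K\"onemann \cite{gk}, lazy evaluation as in \cite{young}, and a divergence weighted by dual variables, similar to Sherman's regularizer \cite{sherman}. That past updates remain valid when constraints are tightened is a principle of Bhattacharya, Kiss and Saranurak \cite{bks}. The additional difficulty here is that the system is in general infeasible until the end. The algorithm has to locate the labels responsible, without ever removing a label of an unknown improving set.

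\subsection{Contribution and Organization}
Our main result is Theorem~\ref{thm:main}. Its running time depends only on the size $N$ of the model and on the margin $\eps$, and not on the range of the potentials. The margin affects how many labels are eliminated, but never the correctness of an elimination. Table~\ref{tab} compares this result and its extensions with earlier work.

\begin{table}[ht]
\centering\small
\begin{tabular}{lllll}
\toprule
Work & Mappings & Test labeling & Cost & Maximality\\
\midrule
\cite{pruning} & all-to-one & found & $O(|\V|)$ LPs & exact\\
\cite{maxpers,higher} & subset-to-one & given & one extended LP & exact\\
\cite{iterative} & subset-to-one & given & $O(N)$ LPs & exact\\
\midrule
Thm.~\ref{thm:main} & subset-to-one & given & $\tilde O(N/\eps^2)$ & margin $\eps$\\
Thm.~\ref{thm:exact}(i) & subset-to-one & given & $\tilde O(N/\gamma^2)$ for gap $\gamma$ & exact\\
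Thm.~\ref{thm:exact}(ii) & subset-to-one & given & $N^{2-\Omega(1)}$ for most weights & exact\\
Thm.~\ref{thm:test} & all-to-one & found & $\tilde O(N/\eps^2)$ & margin $\eps$\\
Thm.~\ref{thm:tight} & subset-to-one, bounded clusters & given & $\tilde O(|\V|/\eps^2)$ & margin $\eps$\\
Thm.~\ref{thm:planar} & all node-wise, planar graphs & not needed & $O_\eps(|\V|)$ & margin $\eps$\\
\bottomrule
\end{tabular}
\caption{Methods with a maximality guarantee. Here $\V$ is the set of nodes and $\tilde O$ hides logarithmic factors. Theorems~\ref{thm:tight} and~\ref{thm:planar} assume bounded degrees, label sets and interactions.}
\label{tab}
\end{table}

\para{Organization.}
Sections~\ref{sec:map} and~\ref{sec:pers} describe the problem and the criterion. Section~\ref{sec:alg} presents the algorithm, and Section~\ref{sec:largest} proves its maximality. Section~\ref{sec:test} computes the test labeling. Section~\ref{sec:hard} explains why a margin is needed. Section~\ref{sec:ext} treats tighter relaxations and planar graphs.

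\section{MAP-Inference Problem}\label{sec:map}
Each node $v\in\V$ has a finite label set $X_v$. The factors $e\in\E$ are subsets of $\V$ with $|e|\ge2$, and $X_e=\prod_{v\in e}X_v$. The problem is to minimize
\[
E(x)=\sum_{v\in\V}\theta_v(x_v)+\sum_{e\in\E}\theta_e(x_e),
\]
where the real potentials $\theta$ are given as tables. The size of the model is
\[
N=\sum_v|X_v|+\sum_e|e|\,|X_e|.
\]
We assume $|X_v|\ge2$, which is used only to ensure $|e|\le\log_2N$. Running times count arithmetic operations, comparisons and evaluations of $\exp$ and $\ln$.

The \emph{local polytope} $\Lambda$ consists of all families $\mu$ of probability distributions $\mu_v$ on $X_v$ and $\mu_e$ on $X_e$ such that $\mu_e$ has marginal $\mu_v$ at every $v\in e$. Labelings correspond to families of point masses. The relaxed energy is $\la\theta,\mu\ra=\sum_v\la\theta_v,\mu_v\ra+\sum_e\la\theta_e,\mu_e\ra$. Square brackets around a statement denote its indicator.

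\section{Persistency}\label{sec:pers}
Fix a \emph{test labeling} $y$ and let $L=\{(v,i): i\in X_v\setminus\{y_v\}\}$. Write $y^{v\to i}$ for $y$ with its label at $v$ changed to $i$. Define
\[
\Delta_{e,v}(i)=\theta_e(y^{v\to i}_e)-\theta_e(y_e),\qquad
c_v(i)=E(y^{v\to i})-E(y),\qquad
h_e(x)=\theta_e(x)-\theta_e(y_e)-\sum_{v\in e}\Delta_{e,v}(x_v).
\]
These tables are computed in $O(N)$ operations. The potentials $(c,h)$ give the same relaxed energy as $\theta$, up to the constant $E(y)$. For pairwise models they are the optimal reparametrization of \cite{pruning}, up to constants. Note that $h_e$ vanishes on tuples that differ from $y_e$ in at most one place. For a weight $t>0$ put $\theta^t=(tc,h)$, so that $t=1$ is the original problem. For $\ell=(v,i)$ we abbreviate $c_\ell=c_v(i)$.

For $S\subseteq L$, the subset-to-one mapping $p_S$ replaces $x_v$ by $y_v$ whenever $(v,x_v)\in S$. It acts on labelings and on tuples. Its push-forward $P_S$ maps $\Lambda$ into itself. Put $\mu(S)=\sum_{(v,i)\in S}\mu_v(i)$. Then $P_S\mu=\mu$ if and only if $\mu(S)=0$.

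\begin{definition}[Improving set]
A set $S\subseteq L$ is \emph{$t$-improving} if $\la\theta^t,\mu-P_S\mu\ra>0$ for all $\mu\in\Lambda$ with $\mu(S)>0$. It is \emph{improving} if it is $1$-improving.
\end{definition}

Thus $S$ is improving exactly when $p_S$ is strictly $\Lambda$-improving in the sense of \cite{pruning,maxpers,iterative}. In that case no optimal labeling uses a label of $S$. A $(1-\eps)$-improving set satisfies the criterion with relative margin $\eps$: whenever $\mu(S)>0$,
\[
\la\theta,\mu-P_S\mu\ra>\eps\sum_{(v,i)\in S}c_v(i)\mu_v(i).
\]

A union of $t$-improving sets is $t$-improving. Indeed, $P_{S\cup S'}=P_SP_{S'}$, neither map increases the relaxed energy, and one of them decreases it strictly if $\mu(S\cup S')>0$. Hence there is a largest $t$-improving set $S^*(t)$. The algorithms of \cite{maxpers,iterative} compute $S^*(1)$.

A \emph{message} of the label $\ell=(v,i)$ is a pair $a=(e,\ell)$ with $v\in e$. We write its value as $\varphi_a$ or $\varphi_{e,v}(i)$. For $x\in X_e$ let
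\[
g_e^{S,\varphi}(x)=h_e(x)-h_e(p_Sx)+\sum_{v\in e:\,(v,x_v)\in S}\varphi_{e,v}(x_v).
\]
If $R\subseteq S$, then $p_Sp_R=p_S$, and therefore
\begin{equation}\label{split}
g_e^{S,\varphi}(x)=g_e^{R,\varphi}(x)+g_e^{S,\varphi}(p_Rx).
\end{equation}
The first term involves only messages of $R$, and the second only messages of $S\setminus R$.

The next lemma is a form of Shekhovtsov's dual characterization \cite{maxpers,higher}. We include a proof.

\begin{lemma}[Certificates]\label{lem:cert}
A set $S$ is $t$-improving if and only if its messages have values $\varphi$ such that
\begin{align}
\sum_{e\ni v}\varphi_{e,v}(i)&<t\,c_v(i)&&\text{for all }(v,i)\in S,\label{pack}\\
g_e^{S,\varphi}(x)&\ge0&&\text{for all }e\in\E,\ x\in X_e.\label{cover}
\end{align}
Every such \emph{certificate} $\varphi$ is nonnegative. In particular $c_\ell>0$ on $S$.
\end{lemma}
\begin{proof}
Nonnegativity is \eqref{cover} at $x=y_e^{v\to i}$. Multiplying \eqref{cover} by $\mu_e(x)$ and summing gives
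\[
\la\theta^t,\mu-P_S\mu\ra\ge\sum_{(v,i)\in S}\mu_v(i)\Big(tc_v(i)-\sum_{e\ni v}\varphi_{e,v}(i)\Big),
\]
which proves sufficiency.

Conversely, let $S$ be $t$-improving. Since $\Lambda$ has finitely many vertices, for some $\delta>0$ the minimum of $\la\theta^t,\mu-P_S\mu\ra-\delta\mu(S)$ over $\Lambda$ is zero. By LP duality there are numbers $\varphi_{e,v}(i)$, for all $i\in X_v$, such that the minima of the functions
\[
\sigma_v(i)=(tc_v(i)-\delta)[(v,i)\in S]-\sum_{e\ni v}\varphi_{e,v}(i),\qquad
\sigma_e(x)=h_e(x)-h_e(p_Sx)+\sum_{v\in e}\varphi_{e,v}(x_v)
\]
sum to zero. Adding a constant to $\varphi_{e,v}$ preserves this property, so we may assume $\varphi_{e,v}(y_v)=0$. At a labeling that avoids $S$ these functions sum to zero, so such a labeling minimizes each of them. Applied to $y$, this shows that all the minima are zero. Applied to $y^{v\to i}$ with $(v,i)\notin S$, it shows $\varphi_{e,v}(i)=0$. Now $\sigma_v\ge0$ gives \eqref{pack} and $\sigma_e\ge0$ gives \eqref{cover}.
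\end{proof}

A certificate stays valid if $t$ is increased or slightly decreased. Hence there are \emph{thresholds} $\tau_\ell\in[0,\infty]$ with
\[
S^*(t)=\{\ell\in L:\tau_\ell<t\}\qquad\text{for all }t>0.
\]

\section{Persistency Algorithm}\label{sec:alg}
We describe the algorithm for $t=1$. For another weight, replace $c$ by $tc$. Given $0<\eps\le\frac12$, set
\[
\eta=\frac{\eps}{12},\qquad H=\ln\frac N\eta,\qquad \kappa=\frac{\eta^2}H,\qquad M=\frac{2HN^2}\eta .
\]
Note that $\eta\le1/24$ and $H\ge2$.

Each message $a$ of a label $\ell$ has a working value $\varphi_a$ in the interval $I_\ell=[\eta c_\ell/N,\,c_\ell]$, a published value $\bar\varphi_a$, and a weight $\omega_a$. For a sign $\sigma=\pm1$ and $0<\lambda\le\omega_a$, the operation $\mathrm{Push}(a,\lambda,\sigma)$ does the following.
\begin{enumerate}
\item Replace $\varphi_a$ by the point of $I_\ell$ nearest to $\varphi_a(1+\sigma\eta\lambda/\omega_a)$.
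\item Increase $\omega_a$ by $\kappa\lambda$.
\item If $\varphi_a/\bar\varphi_a\notin[1-\eta,1+\eta]$, \emph{publish} the value, that is, set $\bar\varphi_a=\varphi_a$.
\end{enumerate}
Algorithm~\ref{alg} pushes the messages of violated inequalities and prunes a label when one of its weights becomes too large. It never restarts. The candidate set is $B=L$, except in the proof of Theorem~\ref{thm:exact}.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwData{potentials $(c,h)$, candidates $B\subseteq L$, accuracy $\eps$}
\KwResult{a set $S\subseteq B$ with a certificate $\bar\varphi$}
$S=\{\ell\in B:c_\ell>0\}$\;
for $\ell\in S$ and all messages $a$ of $\ell$: $\lambda_\ell=\omega_a=1/c_\ell$ and $\varphi_a=\bar\varphi_a=\eta c_\ell/N$\;
\While{$\bar\varphi$ is not a certificate for $S$}{
 \eIf{$\bar\varphi$ violates \eqref{pack} at some $\ell\in S$}{
  \emph{Label step:} $\mathrm{Push}(a,\lambda_\ell,-1)$ for all messages $a$ of $\ell$\;
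  $\lambda_\ell=(1+\kappa)\lambda_\ell$\;
 }{
  \emph{Factor step:} choose $e$ with $\min g_e^{S,\bar\varphi}<0$, and a minimizer $x\in X_e$ of $g_e^{S,\bar\varphi}$\;
  $\mathcal A=\{(e,(v,x_v)): v\in e,\ (v,x_v)\in S\}$ and $\lambda=\min_{a\in\mathcal A}\omega_a$\;
  $\mathrm{Push}(a,\lambda,+1)$ for all $a\in\mathcal A$\;
 }
 remove from $S$ every label $\ell$ that has a message $a$ with $\omega_ac_\ell>M$\;
}
\caption{Pruning by message weights.}\label{alg}
\end{algorithm}

The set $\mathcal A$ is nonempty, because $g_e^{S,\bar\varphi}$ vanishes on tuples that avoid $S$. Label steps are admissible, because $\lambda_\ell\le\omega_a$ holds throughout for all messages $a$ of $\ell$. Indeed, a label step adds $\kappa\lambda_\ell$ to both sides, and a factor step can only increase $\omega_a$.

\para{Convergence.}
Let
\[
n(B)=\sum_{(v,i)\in B}\Big(1+\sum_{e\ni v}|X_e|/|X_v|\Big).
\]
This counts the table entries in which each candidate occurs, and $n(L)\le N$.

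\begin{proposition}\label{prop:time}
Given the tables $(c,h)$, Algorithm~\ref{alg} returns an improving set after $O(n(B)\,\eps^{-2}\log^3(N/\eps))$ operations.
\end{proposition}
\begin{proof}
Call $s=\lambda/\omega_a\in(0,1]$ the \emph{length} of a push. A push multiplies $\omega_a$ by $1+\kappa s\ge e^{\kappa s/2}$. The product $\omega_ac_\ell$ starts at $1$ and is at most $M$ before each push, so it never exceeds $2M$. The lengths of all pushes of one message therefore sum to at most
\[
Q=2\ln(2M)/\kappa=O(\eps^{-2}\log^2(N/\eps)).
\]
Every factor step contains a push of length $1$, so there are at most $n(B)Q$ factor steps. Each consists of at most $\log_2N$ pushes. A label without messages never violates \eqref{pack}. Any other label undergoes at most $Q$ label steps, since $\lambda_\ell\le\omega_a$. Label steps thus account for at most $n(B)Q$ pushes.

A push of length $s$ changes $\ln\varphi_a$ by at most $2\eta s$. A publication requires a change of at least $\eta/2$ since the previous one, or since the start. Hence each message is published at most $4Q$ times.

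We store the sums in \eqref{pack} and lists of the violated labels and factors. For each factor we keep a heap with the values of $g_e^{S,\bar\varphi}$ on the tuples that contain a candidate. Publishing the message $(e,(v,i))$ changes one sum and $|X_e|/|X_v|$ heap entries. Each entry is recomputed and repositioned in $O(\log N)$ operations. Initializing or removing a label costs as much as publishing each of its messages once. The total is $O(n(B)Q\log N)$. The output is improving by Lemma~\ref{lem:cert}.
\end{proof}

\section{Largest Persistent Set}\label{sec:largest}
We now show that Algorithm~\ref{alg} loses only borderline labels, and then how to decide those as well.

\begin{theorem}[Maximum persistency in nearly linear time]\label{thm:main}
For every model, test labeling, weight $t>0$ and $0<\eps\le\frac12$, the output of Algorithm~\ref{alg} contains every $(1-\eps)t$-improving subset of $B$. In particular, for $B=L$ it computes in $O(N\eps^{-2}\log^3(N/\eps))$ operations a $t$-improving set $S$ with
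\[
S^*((1-\eps)t)\subseteq S\subseteq S^*(t).
\]
\end{theorem}

The proof rests on an estimate for a single push.

\begin{lemma}\label{lem:push}
Let $a$ be a message of $\ell$, let $u\in I_\ell$, and put $F_u(\varphi)=\varphi+u\ln(u/\varphi)$. Then $u\le F_u(\varphi)\le\varphi+Hu$ on $I_\ell$. The operation $\mathrm{Push}(a,\lambda,\sigma)$ increases $\omega_aF_u(\varphi_a)$ by at most
\[
\eta\lambda\big(\sigma(\varphi_a-u)+2\eta(\varphi_a+u)\big),
\]
where $\varphi_a$ is the value before the push.
\end{lemma}
\begin{proof}
The function $F_u$ is convex with minimum $F_u(u)=u$. The upper bound follows from $u/\varphi\le N/\eta$.

Let $s=\lambda/\omega_a$ and let $\varphi'$ be the new value. Moving to the nearest point of $I_\ell$ does not increase $F_u$, because $u\in I_\ell$. As $\ln(1+z)\ge z-z^2$ for $|z|\le\frac12$,
\[
\omega_a\big(F_u(\varphi')-F_u(\varphi_a)\big)\le\omega_a\big(\sigma\eta s\varphi_a-u\ln(1+\sigma\eta s)\big)\le\lambda\sigma\eta(\varphi_a-u)+\lambda\eta^2u.
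\]
The growth of the weight adds $\kappa\lambda F_u(\varphi')\le\kappa\lambda(2\varphi_a+Hu)\le\lambda\eta^2(\varphi_a+u)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may take $t=1$. Let $R\subseteq B$ be $(1-\eps)$-improving, with certificate $\varphi^0\ge0$. Then $c_\ell>0$ on $R$, so $R\subseteq S$ initially. For each message $a$ of a label $\ell\in R$ define the target
\[
u_a=(1+6\eta)\varphi^0_a+\eta c_\ell/N.
\]
The targets of $\ell$ sum to at most
\begin{equation}\label{target}
(1+6\eta)(1-12\eta)c_\ell+\eta c_\ell\le(1-5\eta)c_\ell .
\end{equation}
In particular $u_a\in I_\ell$. Consider the potential
\[
\Psi=\sum_{a\text{ message of }R}\omega_aF_{u_a}(\varphi_a).
\]
Initially each term is at most $1+H$, so $\Psi\le2HN$. We claim that a step performed while $R\subseteq S$ does not increase $\Psi$.

Let $\Phi$, $\bar\Phi$, $\Phi^0$ and $\Phi^*$ be the sums of $\varphi_a$, $\bar\varphi_a$, $\varphi^0_a$ and $u_a$ over the messages of $R$ that the step pushes, taken before the step. The publication rule ensures $(1-\eta)\bar\Phi\le\Phi\le(1+\eta)\bar\Phi$. All pushes of a step use the same $\lambda$ and $\sigma$. By Lemma~\ref{lem:push} it suffices to prove
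\begin{equation}\label{goal}
\sigma(\Phi-\Phi^*)+2\eta(\Phi+\Phi^*)\le0 .
\end{equation}
This is trivial if no message of $R$ is pushed.

\emph{Label step at $\ell\in R$.} Here $\sigma=-1$ and $\bar\Phi\ge c_\ell$. By \eqref{target},
\[
(1+2\eta)\Phi^*\le(1-3\eta)c_\ell\le(1-2\eta)(1-\eta)\bar\Phi\le(1-2\eta)\Phi,
\]
which is \eqref{goal}.

\emph{Factor step at $e$ and $x$.} Here $\sigma=+1$. The tuple $x$ minimizes $g_e^{S,\bar\varphi}$, so \eqref{split} gives
\[
g_e^{R,\bar\varphi}(x)=g_e^{S,\bar\varphi}(x)-g_e^{S,\bar\varphi}(p_Rx)\le0\le g_e^{R,\varphi^0}(x).
\]
Subtracting $h_e(x)-h_e(p_Rx)$ yields $\bar\Phi\le\Phi^0$, whatever the messages outside $R$ are. Since $\eta\le1/14$,
\[
(1+2\eta)\Phi\le(1+2\eta)(1+\eta)\Phi^0\le(1-2\eta)(1+6\eta)\Phi^0\le(1-2\eta)\Phi^*,
\]
which is again \eqref{goal}.

This proves the claim. All terms of $\Psi$ are positive, so after each such step every message $a$ of a label $\ell\in R$ satisfies
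\[
\omega_a\,\eta c_\ell/N\le\omega_au_a\le\Psi\le2HN .
\]
Thus $\omega_ac_\ell\le M$ and $\ell$ is not removed. By induction $R\subseteq S$ throughout. Proposition~\ref{prop:time} gives the remaining assertions.
\end{proof}

\begin{theorem}[Exact maximum]\label{thm:exact}
There is an absolute constant $q>1$ such that the following holds for every model and test labeling.
\begin{enumerate}
\item[(i)] If $|\ln(\tau_\ell/t)|\ge\gamma$ for all $\ell\in L$, where $0<\gamma\le1$, then $S^*(t)$ can be computed in $O(N\gamma^{-2}\log^3(N/\gamma))$ operations, without knowledge of $\gamma$.
\item[(ii)] Let $0<\delta<1$ and $N'=N/\delta$. There is a deterministic algorithm that computes $S^*(t)$ for every $t$. If $\ln t$ is uniform on $[-1,1]$, then with probability at least $1-\delta$ it takes $O\big((N')^{2-2/(q+1)}\log^3N'\big)$ operations.
\end{enumerate}
\end{theorem}

The following lemma confines the work to undecided labels.

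\begin{lemma}\label{lem:restrict}
Let $S^-\subseteq S^*(t)\subseteq S^+$ and $B=S^+\setminus S^-$. In the model with the labels $S^-$ deleted, the largest $t$-improving subset of $B$ is $S^*(t)\setminus S^-$. It can be computed in $O(n(B)^q\log N)$ operations, for an absolute constant $q>1$.
\end{lemma}
\begin{proof}
The reduced model has local polytope $\Lambda'=\{\mu\in\Lambda:\mu(S^-)=0\}$, so $S^*(t)\setminus S^-$ is $t$-improving in it. Conversely, let $R$ be $t$-improving on $\Lambda'$. Since $P_{S^*(t)}\Lambda\subseteq\Lambda'$, composing the two maps shows that $R\cup S^*(t)$ is $t$-improving on $\Lambda$. Hence $R\subseteq S^*(t)$.

For the computation, work in the reduced model and start with $S=B$. The inequalities \eqref{cover} alone are satisfied by large $\varphi$. While $S$ has no certificate, find by successive deletions an inclusion-minimal $C\subseteq S$ such that \eqref{cover}, together with \eqref{pack} on $C$, is infeasible. Then $C\ne\emptyset$. Remove $C$ from $S$.

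Suppose that $C$ meets a $t$-improving set $R\subseteq S$. By minimality, some $\varphi$ satisfies \eqref{cover}, and \eqref{pack} on $C\setminus R$. Overwrite the messages of $R$ by a certificate for $R$. By \eqref{split} the result satisfies \eqref{cover}. It also satisfies \eqref{pack} on $C$, a contradiction. So the procedure returns the largest $t$-improving subset.

It performs $O(|B|^2)$ feasibility tests. Each is an LP that maximizes a common slack in the strict inequalities, with $O(n(B))$ rows and columns and matrix entries $0,\pm1$. Tardos \cite{tardos} solves an LP in a number of arithmetic operations polynomial in the encoding size of its matrix alone. This gives the bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Let $\eps_k=2^{-k}$, $S_0^-=\emptyset$ and $S_0^+=L$. In round $k\ge1$ we compute sets with
\begin{equation}\label{sandwich}
S^*(te^{-2\eps_k})\subseteq S_k^-\subseteq S^*(te^{-\eps_k}),\qquad
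S^*(te^{\eps_k})\subseteq S_k^+\subseteq S^*(te^{2\eps_k}).
\end{equation}
Put $B_k=S_k^+\setminus S_k^-$. Since $2\eps_k=\eps_{k-1}$, Lemma~\ref{lem:restrict} applies to $S_{k-1}^\pm$ at all four weights in \eqref{sandwich}. We therefore delete $S_{k-1}^-$ and run Algorithm~\ref{alg} on $B_{k-1}$ with accuracy $1-e^{-\eps_k}$, at the weights $te^{-\eps_k}$ and $te^{2\eps_k}$. Adding $S^-_{k-1}$ to both outputs gives \eqref{sandwich}, by Theorem~\ref{thm:main}. Deletion only means skipping tuples, so the round costs $O(n(B_{k-1})4^k\log^3(2^kN))$.

Every $\ell\in B_k$ with $k\ge1$ satisfies $|\ln(\tau_\ell/t)|\le2\eps_k$. For (i), stop when $B_k=\emptyset$, at which point $S_k^-=S^*(t)$. This happens at the latest when $2\eps_k<\gamma$. Summing the costs proves (i).

For (ii), each label lies in $B_k$ with probability at most $2\eps_k$. Thus $n(B_k)$ has expectation at most $2\eps_kN$. Stop after round $J=\lceil\frac{q-1}{q+1}\log_2N'\rceil$ and finish by Lemma~\ref{lem:restrict}. By Markov's inequality, applied twice, with probability at least $1-\delta$ the rounds cost $O(2^JN'\log^3N')$ and $n(B_J)\le4\cdot2^{-J}N'$. Both parts then obey the stated bound.
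\end{proof}

\section{Choice of the Test Labeling}\label{sec:test}
The algorithm of \cite{pruning} reads its test labeling off an exact relaxed solution. An approximate solution that is correct at most nodes would not suffice, since one wrong node can trigger the pruning of many others. We now compute a labeling that is correct at every node that matters.

Let $d_e=\max\theta_e-\min\theta_e$ and $d_v=\sum_{e\ni v}d_e$. Constant factors can be dropped and isolated nodes solved directly, so we assume that all these numbers are positive. Put $d_{\min}=\min_vd_v$ and $U=\sum_vd_v/d_{\min}$.

\begin{definition}[Stable partial labeling]
A labeling $z$ of $A\subseteq\V$ is \emph{$\eps$-stable} if the all-to-one mapping that writes $z$ on $A$ is strictly $\Lambda$-improving even after $\theta_v(z_v)$ is increased by $\eps d_v$ for every $v\in A$.
\end{definition}

By Lemma~\ref{lem:cert}, every strictly $\Lambda$-improving all-to-one mapping has this property for some $\eps>0$.

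\begin{theorem}[No test labeling given]\label{thm:test}
Let $0<\eps\le1$. In $O(N\eps^{-2}\log^3(NU/\eps))$ operations one can compute a labeling $y$ and an improving set $S$ for $y$ with the following property. For every $\eps$-stable labeling $z$ of any set $A$, we have $y|_A=z$, and $S$ contains $S_A=\{(v,i):v\in A,\ i\ne z_v\}$.
\end{theorem}

We penalize the marginal constraints by Kullback--Leibler divergences, as is done in unbalanced optimal transport \cite{uot}. Let $\nu=(\nu_e)$ be any family of distributions on the sets $X_e$. Write $\nu_{e,v}$ for the marginal of $\nu_e$ at $v$, and set $\nu_v=\sum_{e\ni v}(d_e/d_v)\nu_{e,v}$. With $\Ent$ denoting entropy, define
\begin{align*}
J(\nu)&=\sum_e d_e\sum_{v\in e}\KL(\nu_{e,v}\|\nu_v)=\sum_vd_v\Ent(\nu_v)-\sum_ed_e\sum_{v\in e}\Ent(\nu_{e,v}),\\
G(\nu)&=\la\theta,\nu\ra+\rho J(\nu)-T\sum_ed_e\Ent(\nu_e),
\end{align*}
where $\rho=4/\eps$, $\Gamma=2+\ln(NU)$ and $T=\eps/(4\Gamma)$.

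In the next two lemmas $z$ is an $\eps$-stable labeling of $A$, the mapping $p$ writes $z$ on $A$, and $P$ is its push-forward.

\begin{lemma}\label{lem:bounded}
There are numbers $\psi_{e,v}(i)\in[-d_e,d_e]$ for $v\in e\cap A$, with $\psi_{e,v}(z_v)=0$, such that
\begin{equation}\label{psi}
\theta_v(i)-\theta_v(z_v)-\sum_{e\ni v}\psi_{e,v}(i)>\eps d_v,\qquad
\theta_e(x)-\theta_e(px)+\sum_{v\in e\cap A}\psi_{e,v}(x_v)\ge0
\end{equation}
for all $(v,i)\in S_A$ and all $e\in\E$, $x\in X_e$. Moreover, $S_A$ is $(1-\eps/3)$-improving for every test labeling that extends $z$.
\end{lemma}
\begin{proof}
Fix such a test labeling. Lemma~\ref{lem:cert}, applied to the perturbed potentials, gives $\varphi\ge0$ satisfying \eqref{cover} for $S_A$ and $\sum_e\varphi_{e,v}(i)<c_v(i)-\eps d_v$. For $\psi=\varphi-\Delta$ these inequalities are exactly \eqref{psi}, and $\psi_{e,v}\ge-d_e$.

Replace $\psi_{e,v}$ by $\min(\psi_{e,v},d_e)$. The first inequality is preserved. In the second, resetting a truncated coordinate $x_v$ to $z_v$ does not increase the left side. After all such resets the left side is as it was before truncation, hence nonnegative.

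Now $\psi+\Delta$ is again a certificate. Its sum $\Phi$ at $(v,i)$ is at most $2d_v$. Hence $c_v(i)>\Phi+\eps d_v\ge(1+\eps/2)\Phi$, and so $\Phi<(1-\eps/3)c_v(i)$.
\end{proof}

\begin{lemma}\label{lem:sharp}
If $G(\nu)<\min G+\eps d_{\min}/8$, then $\nu_v(z_v)>\frac12$ for all $v\in A$.
\end{lemma}
\begin{proof}
Put $m_v=1-\nu_v(z_v)$, $m_{e,v}=1-\nu_{e,v}(z_v)$ and $m=\sum_{v\in A}d_vm_v=\sum_{v\in A}\sum_{e\ni v}d_em_{e,v}$. Averaging \eqref{psi} gives
\[
\la\theta,\nu-P\nu\ra\ge\eps m-\sum_{v\in A}\sum_{e\ni v}\la\psi_{e,v},\nu_{e,v}-\nu_v\ra.
\]
Apply the variational inequality $\la f,\nu_{e,v}\ra\le\KL(\nu_{e,v}\|\nu_v)+\ln\la e^f,\nu_v\ra$ to $f=\psi_{e,v}/(\rho d_e)$. Here $f(z_v)=0$ and $|f|\le1/\rho\le1$, so $e^f\le1+f+f^2$. We obtain
\[
\la\psi_{e,v},\nu_{e,v}-\nu_v\ra\le\rho d_e\KL(\nu_{e,v}\|\nu_v)+d_em_v/\rho.
\]
The map $P$ annuls the terms of $J$ with $v\in A$ and preserves the others. Consequently
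\[
\la\theta,\nu-P\nu\ra+\rho\big(J(\nu)-J(P\nu)\big)\ge\eps m-m/\rho=\tfrac34\eps m .
\]

By subadditivity, $\Ent(\nu_e)-\Ent(P\nu_e)\le\sum_{v\in e\cap A}\Ent(\nu_{e,v})$. The inequality $\Ent(\nu_{e,v})+\la f,\nu_{e,v}\ra\le\ln\sum_ie^{f(i)}$ with $f(i)=-\Gamma[i\ne z_v]$ gives $\Ent(\nu_{e,v})\le\Gamma m_{e,v}+Ne^{-\Gamma}$. Altogether,
\[
G(\nu)-G(P\nu)\ge\tfrac34\eps m-T\Gamma m-TNe^{-\Gamma}Ud_{\min}\ge\tfrac12\eps m-\tfrac18\eps d_{\min}.
\]
The left side is less than $\eps d_{\min}/8$. Hence $m<d_{\min}/2$, and $m_v<\frac12$ for all $v\in A$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
We minimize $G$ by mirror descent, following the analysis of Lu, Freund and Nesterov \cite{lfn}. Let $D(\nu',\nu)=\sum_ed_e\KL(\nu'_e\|\nu_e)$ and $r=\max_e|e|$. For positive $\nu$, the Bregman divergence of $J$ is
\[
\sum_ed_e\sum_{v\in e}\KL(\nu'_{e,v}\|\nu_{e,v})-\sum_vd_v\KL(\nu'_v\|\nu_v).
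\]
It is nonnegative by joint convexity of $\KL$, and at most $rD(\nu',\nu)$ by the data processing inequality. With $\beta=T+r\rho$ we thus have
\begin{equation}\label{relative}
TD(\nu',\nu)\le G(\nu')-G(\nu)-\la\nabla G(\nu),\nu'-\nu\ra\le\beta D(\nu',\nu).
\end{equation}

Start from uniform distributions $\nu^0$ and iterate
\[
\nu_e^+(x)\propto\nu_e(x)\exp\Big(-\frac{1}{\beta d_e}\,\frac{\partial G(\nu)}{\partial\nu_e(x)}\Big).
\]
An iteration takes $O(N)$ operations. For every $\nu'$ it satisfies
\[
\la\nabla G(\nu),\nu^+-\nu'\ra=\beta\big(D(\nu',\nu)-D(\nu',\nu^+)-D(\nu^+,\nu)\big).
\]
Take for $\nu'$ a minimizer $\hat\nu$ of $G$. Together with \eqref{relative} this gives
\[
0\le G(\nu^+)-G(\hat\nu)\le(\beta-T)D(\hat\nu,\nu)-\beta D(\hat\nu,\nu^+).
\]
Hence $D(\hat\nu,\cdot)$ contracts by the factor $1-T/\beta$ in each iteration. After $k$ iterations the error in $G$ is at most
\[
\beta(1-T/\beta)^kD(\hat\nu,\nu^0)\le\beta e^{-kT/\beta}\,Ud_{\min}\ln N .
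\]
Since $\beta/T=1+16r\Gamma/\eps^2$ and $r\le\log_2N$, the error falls below $\eps d_{\min}/8$ within $O(\eps^{-2}\log^3(NU/\eps))$ iterations.

Let $y_v$ maximize $\nu_v$. By Lemma~\ref{lem:sharp}, $y$ extends every $\eps$-stable labeling. Run Algorithm~\ref{alg} for $y$ with accuracy $\eps/3$. By Lemma~\ref{lem:bounded} and Theorem~\ref{thm:main}, its output contains all the sets $S_A$.
\end{proof}

\section{Necessity of the Margin}\label{sec:hard}
Pr\r{u}\v{s}a and Werner \cite{pw} proved that solving the local polytope relaxation is as hard as linear programming. A reduction in the same spirit applies to exact maximum persistency.

\begin{proposition}\label{prop:hard}
Let $A$ be an integer matrix with $n$ columns and no zero row or column. Suppose that it has $s$ nonzero entries, all of absolute value less than $2^w$, and let $b$ be a rational vector. In $O(sw)$ operations one can construct a pairwise model with at most three labels per node, and a test labeling, such that $S^*(1)=L$ if and only if $Az<b$ has a solution in $[0,1]^n$.
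\end{proposition}
\begin{proof}
A \emph{literal} is an expression $z_k$ or $1-z_k$. Write each row with nonnegative coefficients on literals and divide it by $2^w$. Each coefficient becomes a sum of distinct powers $2^{-j}$ with $1\le j\le w$. For each literal $\zeta=\zeta^{(0)}$ introduce variables $\zeta^{(1)},\dots,\zeta^{(w)}\in[0,1]$ subject to
\[
\zeta^{(j-1)}+(1-\zeta^{(j)})+(1-\zeta^{(j)})<2,
\]
and replace $2^{-j}\zeta$ by $\zeta^{(j)}$. These rows force $\zeta^{(j)}>2^{-j}\zeta$ and allow values arbitrarily close to that bound, so solvability is preserved. Each row now bounds a sum of literals strictly by a constant, and there are $O(sw)$ occurrences of literals in total.

Every node of the model has the test label $0$, of cost zero. To \emph{link} a label $\ell$ to a node $v$ means to join their nodes by an edge whose potential is $-1$ on the pairs $(\ell,i)$ with $i\ne0$, and zero elsewhere. We use three kinds of nodes.
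\begin{itemize}
\item Each row has a node with one further label, whose cost is the right-hand side.
\item Each variable has a node with one further label, its \emph{root}, of cost $1$.
\item A literal with $k$ occurrences has a chain of nodes $v_1,\dots,v_k$, each with further labels $1,2$ of cost $1$. We link the root to $v_1$, the label $(v_j,1)$ to $v_{j+1}$ for $j<k$, and $(v_j,2)$ to the row of the $j$th occurrence.
\end{itemize}
By Lemma~\ref{lem:cert}, $L$ is improving if and only if there are nonnegative messages with two properties. For every pair of potential $-1$, the outgoing message of $\ell$ and the incoming message of $(v,i)$ sum to at least $1$. At every label, the messages sum to less than its cost.

Assume such messages exist. Along a chain the outgoing messages decrease. Let $s^+$ and $s^-$ be the outgoing messages of the root of a variable $z$ towards the chains of $z$ and $1-z$, taken as zero for a missing chain. Then $s^++s^-<1$. Set $z=1-s^+$. A row receives at least $z$ from each occurrence of $z$, and at least $1-s^->1-z$ from each occurrence of $1-z$. So all rows hold.

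Conversely, a solvable strict system has a solution in the open cube. For a literal of value $\zeta$, let the root send $1-\zeta-\delta$, and let the labels of $v_j$ send $1-\zeta-(j+1)\delta$. Let each incoming message be one minus the corresponding outgoing one, and let all other messages be zero. For small $\delta>0$ both properties hold.
\end{proof}

A version of Theorem~\ref{thm:main} with no margin and nearly linear time would therefore decide such systems in time $\tilde O(sw)$. We know of no algorithm that does this. Since $p_L$ is all-to-one, the same obstacle applies to the problem of \cite{pruning}.

\section{Extensions}\label{sec:ext}

\para{Tighter Relaxations.}
Consider a family of \emph{clusters} $f\subseteq\V$ such that every node and every factor lies in a cluster. Let $\tilde\Lambda$ consist of the families of distributions $\mu_f$ on $X_f$ whose marginals agree on all intersections. Assume that $|f|$, $|X_v|$ and the number of clusters containing any node are at most a constant $k$, and that all potentials lie in $[-1,1]$.

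\begin{theorem}\label{thm:tight}
Given $y$ and $0<\eps\le1$, one can compute in $O(|\V|\eps^{-2}\log|\V|)$ operations a set $S$ that is improving with respect to $\tilde\Lambda$ and contains every $R\subseteq L$ satisfying $\la\theta,\mu-P_R\mu\ra\ge\eps\mu(R)$ on $\tilde\Lambda$.
\end{theorem}
\begin{proof}
Identify a tuple with the set of its labels in $L$. A \emph{pattern} is a nonempty set $\pi\subseteq L$ of labels at distinct nodes of one cluster. M\"obius inversion gives a unique expansion $E(x)=E(y)+\sum_\pi b_\pi[\pi\subseteq x]$, with $b_\pi=O(1)$. We split each coefficient as $b_\pi=\sum_f\alpha_{\pi,f}$, over the clusters containing the nodes of $\pi$, and set
\[
g_f^{S,\alpha}(x)=\sum_{\pi\subseteq x,\ \pi\cap S\ne\emptyset}\alpha_{\pi,f}\qquad(x\in X_f).
\]
These functions satisfy \eqref{split}, and $\la\theta,\mu-P_S\mu\ra=\sum_f\la g_f^{S,\alpha},\mu_f\ra$ on $\tilde\Lambda$. So $S$ is improving if each $g_f^{S,\alpha}$ is positive on the tuples that meet $S$.

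Let $R$ be as in the statement. LP duality gives functions $\sigma_f\ge0$ with
\[
\sum_f\sigma_f(x_f)=E(x)-E(p_Rx)-\eps|x\cap R|\qquad\text{for all labelings }x.
\]
Evaluating at labelings equal to $y$ outside $f$ shows that $\sigma_f=O(1)$ and that $\sigma_f$ vanishes on tuples avoiding $R$. Move the term $\eps|x\cap R|$ to the left, dividing the share of each node equally among its clusters, and expand in patterns. For the patterns that meet $R$ this yields a splitting $\alpha^*$ such that $g_f^{R,\alpha^*}(x)\ge\eps/k$ whenever $x$ meets $R$. All $|\alpha^*_{\pi,f}|$ and $|b_\pi|$ are at most a constant $C$ that depends only on $k$.

Let $K_\pi$ be the convex set of splittings $\alpha_\pi$ of $b_\pi$ with entries in $[-C,C]$. Put $\eta=\eps/(k2^k(1+2kC^2))$, and let $M$ be $1+4kC^2$ times the number of patterns. Start with $S=L$, $\omega_\pi=1$ and any $\alpha_\pi\in K_\pi$. While some $g_f^{S,\alpha}$ is nonpositive at a tuple meeting $S$, choose a minimizer $x$ of $g_f^{S,\alpha}$ that meets $S$. Let $\lambda$ be the least weight of the patterns $\pi\subseteq x$ that meet $S$. For each of these patterns:
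\begin{enumerate}
\item add $\eta\lambda/\omega_\pi$ to $\alpha_{\pi,f}$ and take the Euclidean projection of $\alpha_\pi$ onto $K_\pi$;
\item increase $\omega_\pi$ by $\eta^2\lambda$.
\end{enumerate}
Then remove from $S$ all labels of the patterns with $\omega_\pi>M$.

Consider $\Psi=\sum_{\pi\cap R\ne\emptyset}\omega_\pi(1+\|\alpha_\pi-\alpha^*_\pi\|^2)$, which is initially at most $M$. Suppose $R\subseteq S$. If $x$ avoids $R$, the step leaves $\Psi$ unchanged. Otherwise \eqref{split} gives $g_f^{R,\alpha}(x)\le0$. Projection does not increase the distance to $\alpha^*_\pi$, so $\Psi$ increases by at most
\[
2\eta\lambda\big(g_f^{R,\alpha}(x)-g_f^{R,\alpha^*}(x)\big)+2^k(2+4kC^2)\eta^2\lambda\le0 .
\]
Hence $\omega_\pi\le M$ for all patterns meeting $R$, and no label of $R$ is removed.

There are $O(|\V|)$ patterns. Each attains the least weight in at most $O(\eta^{-2}\log M)$ steps before its labels are removed. A step affects $O(1)$ clusters and costs $O(1)$ operations.
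\end{proof}

\para{All Node-Wise Mappings on Planar Graphs.}
So far maximality has been relative to a relaxation and to mappings into one test labeling, as in \cite{pruning,maxpers,iterative}. On planar graphs both restrictions can be dropped. A node-wise mapping $p(x)_v=p_v(x_v)$ with idempotent $p_v$ has \emph{margin $\eps$} if
\begin{equation}\label{margin}
E(x)-E(p(x))\ge\eps\,|\{v:p_v(x_v)\ne x_v\}|\qquad\text{for all labelings }x.
\end{equation}
It \emph{moves} the label $(v,i)$ if $p_v(i)\neq i$.

\begin{theorem}\label{thm:planar}
Fix $k$ and $\eps>0$. Consider pairwise models on planar graphs with all degrees and all $|X_v|$ at most $k$, and with $|\theta_{uv}|\le1$. There is an algorithm with $O(|\V|)$ operations that deletes only labels occurring in no optimal labeling, and deletes every label moved by some node-wise mapping with margin $\eps$.
\end{theorem}

We need one property of planar graphs.

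\begin{lemma}\label{lem:cutoff}
For all $k$ and $\delta>0$ there is a radius $r$ with the following property. Every nonempty finite planar graph with degrees at most $k$ has a node $v$ and a function $\xi$ on its nodes, with values in $[0,1]$, such that $\xi_v=1$, $\xi$ vanishes at distance greater than $r$ from $v$, and $\sum_{uw}(\xi_u-\xi_w)^2\le\delta$, the sum being over edges.
\end{lemma}
\begin{proof}
Benjamini and Schramm \cite{bs} proved that a local distributional limit of finite connected planar graphs with uniformly bounded degrees, each rooted at a uniformly random node, is almost surely recurrent.

Suppose that there is a counterexample for every $r$. We may take them connected. By compactness a subsequence has such a limit. By the Dirichlet principle, a recurrent graph carries a finitely supported $\xi$ with values in $[0,1]$, equal to $1$ at the root, for which the sum is at most $\delta$. So for some $r_0$, with positive probability, such a $\xi$ exists with support within distance $r_0$ of the root. This event depends only on the ball of radius $r_0+1$. It therefore has positive probability in some counterexample with $r\ge r_0$, a contradiction.
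\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:planar}]
Take $r$ from Lemma~\ref{lem:cutoff} with $\delta=\eps^2/(64k)$. The algorithm is dead-end elimination \cite{dee} with balls in place of single nodes. It maintains sets $Y_v$, initially $X_v$. It deletes $i$ from $Y_v$ if every $x\in\prod_uY_u$ with $x_v=i$ can be strictly improved by relabeling nodes within distance $r$ of $v$.

By induction, all optimal labelings stay in $\prod_uY_u$. A test depends only on the ball of radius $r+1$, and each deletion requires $O(1)$ tests to be repeated. A fixed point is thus reached in $O(|\V|)$ operations.

Let $p$ have margin $\eps$, and let $W$ be the set of nodes whose final $Y_v$ contains a label moved by $p$. Suppose $W\ne\emptyset$, and apply Lemma~\ref{lem:cutoff} to the subgraph induced by $W$ to obtain $v$ and $\xi$. Some moved label at $v$ has survived. Hence there is $x\in\prod_uY_u$ with $p_v(x_v)\ne x_v$ that cannot be improved within distance $r$ of $v$.

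Let $Z=\{u:p_u(x_u)\ne x_u\}$, so that $v\in Z\subseteq W$. For $Q\subseteq Z$ let $x^Q$ be obtained from $x$ by applying $p$ on $Q$, and let $\partial Q$ be the set of edges between $Q$ and $Z\setminus Q$. Only these edges contribute to $E(x)-E(x^Q)-E(x^{Z\setminus Q})+E(x^Z)$, each by at most $4$ in absolute value. By idempotence $p(x^{Z\setminus Q})=x^Z$, so \eqref{margin} gives
\[
E(x)-E(x^Q)\ge\eps|Q|-4|\partial Q|.
\]
For $Q=\{u\in Z:\xi_u^2>s\}$ with $0<s<1$, the left side is nonpositive by the choice of $x$. Integrate over $s$ and put $\Sigma=\sum_{u\in Z}\xi_u^2\ge1$. Summing over the edges inside $Z$ and using the Cauchy--Schwarz inequality, we get
\[
\eps\Sigma\le4\sum_{uw}|\xi_u-\xi_w|(\xi_u+\xi_w)\le4\sqrt{2k\delta\Sigma}=\eps\sqrt{\Sigma/2}.
\]
This contradicts $\Sigma\ge1$.
\end{proof}

\begin{remark}
The constant in Theorem~\ref{thm:planar} is very large, and the algorithm is not meant for practice. Its guarantee does go beyond the local polytope. Take a triangle with two labels, $\theta_{uv}=[x_u=x_v]$ and $\theta_v=\frac14[x_v\ne z_v]$, where $z$ is not constant. The constant mapping onto $z$ has margin $\frac14$. The relaxed optimum has all node marginals equal to $\frac12$, so no strictly $\Lambda$-improving node-wise idempotent mapping moves any label.
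\end{remark}

\section{Conclusion and Outlook}
For general graphical models, the maximality guarantee of pruning can be obtained up to a margin in nearly linear time, with an exact certificate for every eliminated label. The reason is that each improving set has its own potential function, which the rest of the model cannot increase.

Our bounds count operations on real numbers. We have not analyzed finite precision or carried out experiments. The main open question is whether $\eps^{-2}$ in Proposition~\ref{prop:time} can be replaced by $\eps^{-1}$. By the proof of Theorem~\ref{thm:exact}, this would give the exact maximum in nearly linear time for most weights.

\end{document}
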